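# SUPERLINEAR CONVERGENCE OF THE DAVIDON–FLETCHER–POWELL METHOD AT SOME SINGULAR POINTS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a class of stationary points of smooth functions of two variables at which the Hessian has rank one; it includes an example of Wolfe. An infinite Davidon–Fletcher–Powell sequence with exact line searches that converges to such a point does so either linearly, with an explicit ratio, or two-step superlinearly, with a sharp lower bound on the order. For analytic functions the linear case has measure zero.

Wolfe's note [1] gives a function on which steepest ascent, from a whole strip of starting points, stalls at a stationary point that is not an extremum. With the sign changed, so that we minimize, it is $f(x,y)=\frac13x^3+\frac12y^2$. He adds, without proof, that the Davidon–Fletcher–Powell (DFP) method [2] is drawn to the same point. We ask how fast it gets there.

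One expects it to be slow, since the Hessian at the origin is singular. The differential equation of steepest descent approaches the origin like $1/t$, and Newton's method converges only linearly, even with exact line searches. Nevertheless DFP almost always converges *superlinearly*, multiplying the number of correct digits by $3/2$ every two steps. It alternates a long step along the valley $y=0$ with a short step across it. A regular zigzag with the linear ratio $0.5249\ldots$ is also possible, but it is unstable. The same thing happens at many degenerate minima, where the speed is welcome.

Write $z=(x,y)$, $g_n=\nabla f(z_n)$ and $s_n=z_{n+1}-z_n$. The *data* of the method are $z_0$ and a positive definite matrix $H_0$. As in [1] we use the rule of Curry [3]: $z_{n+1}$ is the first stationary point of $f$ on the ray from $z_n$ in the direction $-H_ng_n$. We speak of a *DFP sequence* when every step exists and no $g_n$ vanishes. The update keeps $H_n$ positive definite and makes $H_{n+1}(g_{n+1}-g_n)=s_n$, so that

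$$g_n^Ts_n<0,\qquad g_{n+1}^Ts_n=0,\qquad (g_{n+1}-g_n)^Ts_{n+1}=0. \tag{1}$$

In the plane these affinely invariant relations determine every direction after the first. Given the same first direction, the BFGS method (compare [4]) and the Hestenes–Stiefel and Polak–Ribière methods therefore produce the same points.

We will say that a stationary point of $f\in C^\infty(\mathbb R^2)$ is *of type* $p$, where $p\ge3$ is an integer, if an affine change of variables and the addition of a constant put it at the origin and give

$$f(x,y)=\frac{x^p}{p}+\frac{y^2}{2}+y^3\psi(y)+y^2Q(x,y)+O(|z|^{p+1}), \tag{2}$$

with $\psi$ a polynomial and $Q$ a form of degree $p-2$. A term in $x^{p-1}y$ could be removed by adding a multiple of $y$ to $x$. Hence type 3 comprises *every* stationary point with a positive semidefinite Hessian of rank one and a nonzero third derivative in the null direction. These are the generic degenerate stationary points without negative curvature. Type 4 includes the origin for every even function having there such a Hessian and a positive fourth derivative in the null direction.

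A sequence tending to 0 has *two-step order* $\omega$ if $\log|z_{n+2}|/\log|z_n|\to\omega$. Put $\tau=2-1/(p-1)$, and let $\rho\in(0,1)$ be the root of $\rho^{p-1}+\rho^{p/2-1}=1$.

**THEOREM 1.** *Let the origin be a stationary point of type $p$ of $f\in C^\infty(\mathbb R^2)$.*

(a) *Every DFP sequence converging to it satisfies either*

$$\lim_{n\to\infty}|z_{n+1}|/|z_n|=\rho \tag{3}$$

*or*

$$\liminf_{n\to\infty}\ \log|z_{n+2}|/\log|z_n|\ \ge\ \tau. \tag{4}$$

(b) *If $f$ is real analytic, the data $(z_0,H_0)$ leading to* (3) *have measure zero.*

(c) *For each $H_0$ outside a certain hyperplane there is an open set of starting points, of positive lower density at the origin, which give DFP sequences converging to the origin with two-step order exactly $\tau$.*

**THEOREM 2.** *Let $f=x^p/p+y^2/2$.*

(a) *If $H_0=I$, $0<x_0<1$ and $y_0\ne0$, the method gives a DFP sequence converging to the origin. For each such $x_0$ exactly one value of $|y_0|$ leads to* (3), *and all others lead to two-step order $\tau$.*

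(b) *If $p$ is even, almost all data give convergence to the origin with two-step order $\tau$.*

(c) *Newton's method with the same line search converges only linearly whenever $x_0>0$ and $y_0\neq0$. For $p=3$ its ratio is $(3-\sqrt5)/2$.*

The simplest degenerate minima of convex functions may contain a term $xy^2$, which (2) excludes when $p=4$. That term changes the order.

**THEOREM 3.** *Let $f\in C^\infty(\mathbb R^2)$ be convex, with a minimum at the origin at which the null space of the Hessian is the $x$-axis and $f_{xxxx}\ne0$. Then a nonempty open set of data gives DFP sequences converging to the origin with two-step order $5/3$ if $f_{xyy}(0)=0$, and with two-step order $(2+\sqrt7)/3=1.548\ldots$ if $f_{xyy}(0)\ne0$.*

*Proofs.* We first show that a convergent sequence either satisfies (4) or settles into a zigzag across the $x$-axis. Zigzags are then described by a map of two variables which reverses order and has one unstable fixed point.

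Put $m=p-1$, $r=|z|$, $G=f_x$, $V=f_y$, $E=r^m+|y|r^{m-2}$ and $S(t)=1+t+\cdots+t^{m-1}$. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ stays between positive constants. From (2),

$$\begin{gathered}G=x^m+O(r^{m+1}+y^2r^{m-2}),\qquad V=y+O(r^{m+1}+|y|r),\\ f_{xx}=mx^{m-1}+O(E),\qquad f_{xy}=O(E),\qquad f_{yy}=1+O(r).\end{gathered} \tag{5}$$

Consider a step from $z$ to $z'$ of slope $\mu$, possibly infinite. Primes denote quantities at $z'$ or belonging to the next step, and bars denote means over the segment $zz'$. By (1),

$$G'=-\mu V',\qquad \mu'=-\frac{G'-G}{V'-V}=-\frac{\bar f_{xx}+\mu\bar f_{xy}}{\bar f_{xy}+\mu\bar f_{yy}}. \tag{6}$$

The line of the step meets the $x$-axis at $\xi=x-y/\mu$.

Asymptotic statements about steps will refer to any sequence of steps whose end points are nonzero and tend to 0. The steps need not be consecutive, or even belong to one DFP sequence, so the estimates are uniform. If $\mu=O(1)$, then (5) and (6) give

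$$x'^m+(1+o(1))\mu y'=O(r'^{m+1}+y'^2r'^{m-2}). \tag{7}$$

We record four simple facts.

(A) *If $y=o(x)$, then $G\sim x^m$. If $G=O(V)$, then $x^m=O(y)$ and $V\sim y$. If $V=O(G)$, then $y=O(x^m)$.* These follow directly from (5).

(B) *If $\mu=O(1)$ and $|y'|^{m-1}=o(\mu)$, then $y'=o(x')$.* Otherwise $r'=O(y')$ on a subsequence, and there (7) gives $\mu=O(|y'|^{m-1})$.

(C) *If $y=o(x)$ and $\mu=o(x^{m-1})$, then $r'^m=O(|\mu y'|+|y'|^m)$, $r'=o(x)$ and $1/\mu'\to0$.* The first bound is trivial when $|y'|/r'$ exceeds a small constant, and otherwise follows from (7). Since $y'=y+\mu(x'-x)=o(x)$, it gives $r'=o(x)$. The last fraction in (6) then has numerator $\sim x^{m-1}$ and denominator $o(x^{m-1})$.

(D) *If $p$ is odd, $y'=o(x')$ and $f(z')>0$, then eventually $x'>0$.* Suppose $x'<0$. Then $y'^2\ge(2/p+o(1))|x'|^p$, so $V'\sim y'$ and $\mu^2\le(p/2+o(1))|x'|^{m-1}$. The second derivative $f_{xx}+2\mu f_{xy}+\mu^2f_{yy}$ along the line at $z'$ is thus at most $(p/2-m+o(1))|x'|^{m-1}$. This is negative, which Curry's rule does not allow.

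**LEMMA 1.** *Suppose that*

$$y=o(x),\qquad x^{m-1}=O(\mu),\qquad \mu=O(1). \tag{8}$$

*Then $y'=o(x')$. If moreover $p$ is even, or $x,x'>0$, then $z',\mu'$ again satisfy* (8), *$x'$ eventually lies strictly between $0$ and $\xi$, and*

$$x'^m\sim-\mu y',\qquad \frac{G'-G}{x'-x}\sim-\mu\mu'\sim x'^{m-1}S(x/x'), \tag{9}$$

$$1-\xi'/x'\sim 1/S(x/x'). \tag{10}$$

Indeed, $|y'|\le|y|+|\mu||x'-x|$ gives $|y'|^{m-1}=o(\mu)$, so (B) applies. Then (7) gives $x'^m\sim-\mu y'=\mu^2(\xi-x')$. Under the further hypothesis $x'^m$ has the sign of $x'$, so $x'$ lies between 0 and $\xi$.

Let $R=\max(|x|,|x'|)$. We claim that $R^{m-1}=O(\mu)$. This needs proof only if $|x'|>|x|$. In that case $x'-x$ has the sign of $x'^m$, and $x'^m\sim-\mu y-\mu^2(x'-x)$ gives $x'^m=O(\mu y)=O(\mu x')$, as required. On the segment we therefore have $E=o(R^{m-1})=o(\mu)$.

The mean of $mx^{m-1}$ over the segment is $\sigma=x'^{m-1}S(x/x')\asymp R^{m-1}$. So the last fraction in (6) has numerator $\sim\sigma$ and denominator $\sim\mu$. This proves (9), and $|\mu'|\asymp R^{m-1}/|\mu|$ gives (8) for the next step. Finally $y'/\mu'\sim x'^m/\sigma$, which is (10).

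**LEMMA 2.** *Let $K$ be given and $\delta>0$ be small enough. If*

$$0<x_n<\delta^3,\quad |y_n|<\delta x_n,\quad |G_n|\le K|V_n|,\quad |\mu_n|\le K,\quad 0<\xi_n<x_n \tag{11}$$

*holds for one $n$, then all later steps exist and satisfy* (11). *From that index on, $x_n$ decreases to $0$, the $y_n$ alternate in sign, and* (8) *holds.*

We call such a sequence, and also its reflection in the $y$-axis when $p$ is even, a *zigzag*.

To prove the lemma let $\delta\to0$. By (A), $G\sim x^m$, $V\sim y$ and $x^m=O(y)$. Since $|\mu|>|y|/x$, (8) holds. By (5), at the point of the line with small abscissa $t$ the derivative of $f$ along the line is

$$G+\mu V=(1+o(1))\,t^m+(1+o(1))\,\mu^2(t-\xi). \tag{12}$$

This is positive on $[\xi,x]$ and negative at 0. Hence the step exists, $0<x'<\xi$ and $yy'<0$, and Lemma 1 applies.

We check (11) at $z'$. We have $0<G'\le K|V'|$ by (A) and (6). Next, $y'^2\sim x'^m(\xi-x')$ gives $y'^2\le2x'^2x$, whence $|y'|<\delta x'$. By (9), $G'<G$, while $V$ and $V'$ have opposite signs, so $|\mu'|<G/|V|\le K$. Since $S(x/x')\ge m\ge2$, (10) gives

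$$0<\xi'/x'\le1-\frac1{2S(x/x')}.$$

Thus (11) persists. If $x_n$ had a positive limit, the last inequality would give $\limsup x_{n+1}/x_n\le1-1/(2m)$, which is absurd. So $x_n\to0$, and $y_{n+1}^2\le2x_{n+1}^2x_n$ gives $y_n=o(x_n)$.

**LEMMA 3.** *A DFP sequence converging to $0$ is eventually a zigzag or satisfies* (4).

Note that $f(z_n)>0$ for all $n$. Suppose first that (8) holds along a subsequence of indices $n$. By (D) and Lemma 1 it holds along $n+1$ and $n+2$ as well, with all the conclusions of that lemma. To obtain (11) we need only find $0<\xi_j/x_j<1$ for $j=n+1$ or $j=n+2$.

By (10) both ratios are less than 1. The first has the sign of $x_{n+2}/x_{n+1}$, so it can fail to be positive only if $p$ is even. In that case $\min_{\mathbb R}S>\frac12$, so (10) gives $\xi_{n+1}/x_{n+1}\ge-\theta$ with a fixed $\theta\in(0,1)$. If this ratio is negative, then $x_{n+1}/x_{n+2}\le-1/\theta$. Hence $S(x_{n+1}/x_{n+2})\ge S(-1/\theta)>1$, and the second ratio is positive. The sequence is therefore eventually a zigzag.

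Suppose now that (8) holds along no subsequence. Then along any subsequence with $y=o(x)$ and $\mu=O(1)$ we must have $\mu=o(x^{m-1})$, so that (C) applies. We claim that the set $N=\{n:|\mu_{n-1}|\ge1\}$ is infinite. If not, the slopes are eventually bounded, and by (C) it is enough for a contradiction to find a subsequence with $y=o(x)$.

If $\mu_n\not\to0$, then (6) and (A) supply one. If $\mu_n\to0$, then $V_n\sim y_n$, and (6) gives

$$(\mu_{n+1}-\mu_n)(V_{n+1}-V_n)=(\mu_n-\mu_{n-1})V_n.$$

Consecutive slopes differ, by (1), and their differences tend to zero. So $|V_{n+1}-V_n|\ge|V_n|$, that is $V_n/V_{n+1}\le\frac12$, for infinitely many $n$. For large such $n$ we have $|y_{n+1}|\le3|y_{n+1}-y_n|=o(\mu_n)$, and (B) supplies the subsequence. The claim follows.

Along $N$ we have $y_n=O(x_n^m)$ by (A), and $\mu_n\to0$ by (6). Thus (C) applies, and $n+2\in N$ for all large $n\in N$. Moreover $y_{n+1}=O(x_n^m)$, so (C) gives $r_{n+1}^m=O(r_n^{2m-1})$, that is, $r_{n+1}=O(r_n^\tau)$. Finally

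$$|x_{n+2}-x_{n+1}|\le|y_{n+2}-y_{n+1}|\le r_{n+1}+O(|x_{n+2}|^m),$$

so $r_{n+2}=O(r_{n+1})$. These two bounds give (4), and Lemma 3 is proved.

We next show that *a zigzag either satisfies* (3) *or has two-step order $\tau$*, which will complete Theorem 1(a). Define the positive numbers

$$a_n=\frac{x_{n+1}}{x_n}<1,\qquad b_n=-\frac{y_{n+1}}{y_n},\qquad c_n=\frac{a_n^m}{b_n},\qquad D_n=c_n+a_n^m=c_n(1+b_n).$$

By definition $\mu_n=(y_n/x_n)(1+b_n)/(1-a_n)$. By (9), $c_{n+1}\sim-\mu_{n+1}/\mu_n$ and $\mu_{n+1}\sim(y_{n+1}/x_{n+1})S(1/a_n)$. Combining these relations gives

$$c_{n+1}\sim\frac{1-a_n^m}{D_n},\qquad \frac{D_{n+1}}{c_{n+1}}=1+b_{n+1}\sim(1-a_{n+1})S(1/a_n). \tag{13}$$

The relative errors are uniformly small under (11) when $\delta$ is small.

If $D_n$ is small, then (13) gives in turn $D_{n+1}\asymp c_{n+1}\asymp1/D_n$, then $1-a_{n+1}\asymp a_n^{m-1}$, then $c_{n+2}\asymp a_n^{m-1}D_n$, and finally $D_{n+2}=O(c_{n+2})$. So there are constants $C,\varepsilon>0$ such that

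$$D_n<\varepsilon\quad\text{implies}\quad D_{n+2}\le CD_n^{\tau}\le\tfrac12D_n. \tag{14}$$

Suppose that $\liminf D_n=0$. By (14), $D_n\to0$ as $n$ runs through one parity class. For these $n$ we have $a_n\to0$ and $a_{n\pm1}\to1$, so $1+b_n\to m$ and

$$\mu_{n+1}/\mu_{n-1}\sim c_nc_{n+1}\sim c_n/D_n\to1/m.$$

In particular $\log|\mu_{n-1}|=O(n)$. Also $\mu_n\sim my_n/x_n\sim-mx_n^{m-1}/\mu_{n-1}$, so $a_n^m=b_nc_n$ becomes

$$x_{n+2}^m\sim x_{n+1}^m\sim m(m-1)\,x_n^{2m-1}/\mu_{n-1}^2.$$

Since $x_{n+2}/x_n\to0$, we have $n=o(\log x_n)$. Hence $\log x_{n+2}/\log x_n\to\tau$. The same holds for the other parity because $x_{n+1}\sim x_{n+2}$. As $|z_n|\sim x_n$, the two-step order is $\tau$.

Suppose instead that $\liminf D_n>0$. By (13), $c_n$ is bounded, so $D_n\asymp1$ and

$$c_{n+1}\asymp1-a_n,\qquad (1-a_n)(1-a_{n+1})\asymp a_n^{m-1}.$$

Thus no subsequence of $a_n$ tends to 1. None tends to 0 either, since that would force $a_{n+1}\to1$. So the points $(a_n,c_n)$ stay in a compact subset of $(0,1)\times(0,\infty)$. By (13) their set $\Lambda$ of limit points satisfies $T\Lambda=\Lambda$, where $T(a,c)=(a',c')$ is defined by

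$$c'=\frac{1-a^m}{c+a^m},\qquad \frac{1+a'^m/c'}{1-a'}=S(1/a). \tag{15}$$

We shall show that $\Lambda$ is a single point, using three properties of $T$.

First, all four partial derivatives of $T$ are negative, as is read off from (15). So $T$ reverses the componentwise order and $T^2$ preserves it.

Second, $T^2$ has just one fixed point. For (15) gives

$$(c+a^m)(c'+a'^m)=(1-a)(1-a')\,S(a)S(1/a).$$

If also $T(a',c')=(a,c)$, it follows that $S(a)S(1/a)=S(a')S(1/a')$. This function decreases strictly on $(0,1)$, so $a=a'$, and then $c=c'$ by the second equation of (15). Now (15) reduces to $c+a^m=1$ and $c^2=a^{m-1}$. The fixed point is thus $q^*=(\rho,\kappa)$, where $\kappa=\rho^{(m-1)/2}$.

Third, $q^*$ is unstable. Put $w=1/(1-\rho)$ and $h=m(1-\kappa)+w-1>0$. In the variables $\alpha=d\log a$ and $\zeta=d\log c$, the derivative $J$ of $T$ at $q^*$ is given by

$$\zeta'=-m(1/\kappa-\kappa)\alpha-\kappa\zeta,\qquad h\alpha'=(1-\kappa)\zeta'-(m/\kappa-w)\alpha.$$

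It follows that

$$h\det(I+J)=(1-\kappa)(2w+m-1-2m/\kappa).$$

Now $w=S(\rho)/\kappa=\sum_{i=0}^{m-1}\rho^{\,i-(m-1)/2}$. Pairing reciprocal terms gives $m\le w\le\frac12m(\kappa+1/\kappa)$. Since $1-\kappa=\rho\kappa^2$,

$$2w+m-1-2m/\kappa\le m(\kappa+1-1/\kappa)-1=m\kappa/w-1\le\kappa-1<0.$$

So $J$ has an eigenvalue less than $-1$. The positive matrix $-J$ therefore has Perron root $\lambda>1$, with positive left and right eigenvectors. (For $p=3$, $\lambda$ is only about $1.07$.)

Suppose that a point of $\Lambda$ other than $q^*$ is comparable with $q^*$. Applying $T$ once or twice, we find $q\in\Lambda$ with both coordinates less than those of $q^*$. Displace $q^*$ slightly in the direction opposite to the right Perron vector, to a point $q_0$. Then $q\le q_0<q^*$ and $T^2q_0\le q_0$. The points $T^{2j}q_0$ decrease and are bounded below by the points $T^{2j}q$ of the compact set $\Lambda$. They converge to a second fixed point of $T^2$, which is impossible.

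Hence any point of $\Lambda$ other than $q^*$ has $(a-\rho)(c-\kappa)<0$. If there is such a point, choose $(a',c')\in\Lambda$ to maximize $|\log(c'/\kappa)|$, and let $(a,c)\in\Lambda$ be a preimage of it. Say $c'<\kappa$ and $a'>\rho$. The second equation of (15) gives $a<\rho$, so $c>\kappa$. The first then gives

$$cc'=\frac{1-a^m}{1+a^m/c}>\kappa^2.$$

Thus $c/\kappa>\kappa/c'$, contrary to the choice of $c'$. The case $c'>\kappa$ is the same with the inequalities reversed. So $\Lambda=\{q^*\}$ and $a_n\to\rho$, which gives (3). This proves Theorem 1(a).

For Theorem 1(c), suppose that the off-diagonal entry of $H_0$ is nonzero in the coordinates of (2), and put $\nu=(H_0)_{22}/(H_0)_{12}$. Take

$$0<x_0<\delta^3,\qquad x_0^{3/2}<y_0\operatorname{sgn}\nu<\delta x_0.$$

This set is open and has positive density at 0. As $\delta\to0$ we have $G_0=o(V_0)$, so $\mu_0\to\nu$ and $\xi_0\sim x_0$, and (11) holds with $K=|\nu|+1$. By (9), $a_0\to1$ and $c_0\sim\mu_0y_0/x_0^m\to\infty$. Then (13) gives $D_1\to0$. For small $\delta$, (14) shows that $\liminf D_n=0$, so the two-step order is $\tau$.

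For Theorem 1(b), let $\Omega$ be the three-dimensional manifold of pairs $(z,\ell)$, where $\ell$ is a line through $z$ not orthogonal to $\nabla f(z)$. By (1), a step of the method is a partially defined map $\Phi$ of $\Omega$ into itself. We first show that *inverse images of null sets under $\Phi$ are null*.

Let $L(z)$ be the tangent line to the level curve of $f$ at a nonstationary point $z$. Where $V\ne0$ it has slope $\mu=-G/V$ and intercept $y-\mu x$, and the Jacobian of $L$ is

$$-(f_{xx}+2\mu f_{xy}+\mu^2f_{yy})/V.$$

By Sard's theorem the critical values of $L$ form a null set of lines. For any other line $\ell$ the point $z'$ equals $\chi(\ell)$, where $\chi$ is one of countably many analytic local inverses of $L$. So off a null set $\Phi$ agrees at each point with one of countably many analytic maps. Each of these sends $(z,\ell)$ to the point $\chi(\ell)$ together with the line through it orthogonal to $\nabla f(z)-\nabla f(\chi(\ell))$.

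Such a map is singular only where the direction of this last vector is stationary as $z$ moves along $\ell$. If that happened on a set of positive measure, it would happen on an open set, and $\nabla f$ would carry an open family of segments into straight lines. The analytic function $\det(\partial_d\nabla f(z),\partial_d^2\nabla f(z))$ of $(z,d)$ would then vanish identically. But on the line $y=\mu x$, with $\mu\neq0$ small, we have $V\sim\mu x$ and $G\sim Ax^m$ with $A\ne0$, so it does not. The maps are therefore local diffeomorphisms almost everywhere, which proves the assertion.

Now consider a sequence satisfying (3). By what precedes it is eventually a zigzag, say with $x_n>0$, and $(a_n,c_n)\to q^*$. Introduce coordinates $(u,Y,M)$ on $\Omega$ by

$$x=u^2,\qquad y=u^pY,\qquad \mu=u^{p-2}M.$$

Then

$$M_n/Y_n=(1+b_n)/(1-a_n),\qquad M_nY_n\sim c_n. \tag{16}$$

So along the parity class on which $y_n>0$ these coordinates converge to a point $P=(0,Y^*,M^*)$ that does not depend on the sequence.

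By affine invariance, a step can be computed from the point $(1,Y)$ with slope $M$ for the function $u^{-2p}f(u^2X,u^pY)$. This function is analytic in $(u,X,Y)$ and equals $X^p/p+Y^2/2$ at $u=0$. At $P$ the new abscissa $\rho$ is a simple root of the line search equation. By the implicit function theorem, late double steps of the sequence are given by a single map that is analytic near $P$ and fixes $P$.

On the invariant plane $u=0$ this map is conjugate to $T^2$ through (16). Its eigenvalues at $P$ are thus $\rho$ and those of $J^2$. None of them is zero, since $\det J=\kappa(m/\kappa-w)/h>0$, and one is $\lambda^2>1$. We now use the center-stable manifold theorem [5, Theorem III.7]: if a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than 1, then the points whose forward orbits stay sufficiently near it lie on a $C^1$ submanifold of lower dimension.

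So every sequence satisfying (3) enters one fixed null subset of $\Omega$, and its initial pair lies in a countable union of null sets. The map $(z_0,H_0)\mapsto(z_0,\ell_0)$ is a submersion where $g_0\ne0$. This completes the proof of Theorem 1.

For the function of Theorem 2, the relations (9), (10), (12) and (13) are equalities, with no restriction on size. Once $0<\xi_n<x_n$, the proof of Lemma 2 shows that the sequence zigzags to 0, and $(a_n,c_n)$ is exactly an orbit of $T$. In part (a) we have $\mu_0=y_0/x_0^m$ and $\xi_0=x_0-x_0^m$, so this is so from the start. Moreover

$$c_0=y_0^2/x_0^{2m},\qquad \frac{1+a_0^m/c_0}{1-a_0}=x_0^{1-m}.$$

For fixed $x_0$, both $a_0$ and $c_0$ increase strictly with $|y_0|$. Also $D_0\to0$ as $|y_0|\to0$, and $D_1\to0$ as $|y_0|\to\infty$. By (14), the values of $|y_0|$ with $D_{2j}\to0$ and those with $D_{2j+1}\to0$ form two nonempty open sets. These are disjoint, because a small $D_n$ makes $D_{n+1}$ large. Some value lies in neither set, and it leads to (3).

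If two values led to (3), both orbits would tend to $q^*$. Their difference $d_n$, in logarithmic coordinates, would satisfy $(-1)^nd_n>0$ and $d_{n+1}=(J+o(1))d_n$. With $e$ the left Perron vector, $|e^Td_{n+1}|/|e^Td_n|$ would tend to $\lambda>1$, although $d_n\to0$. This proves (a).

In part (b) every step exists, and the method stops only if some line passes through the origin. By the property of $\Phi$ proved above, this happens only for a null set of data. A horizontal or vertical step leads to the origin at the next step at the latest, so an infinite sequence has none. The first part of the proof of Lemma 3, now with equalities, shows that every infinite sequence becomes a zigzag. Theorem 1(b) then gives (b).

In part (c) the Newton step has $\mu=my/x$ and $\xi=x(1-1/m)$. So it crosses the axis, with $b=m-1-ma$. We have $c=a^m/b$ and $c'=-\mu'/\mu=b/a$. Thus $\log c\mapsto\log c'$ is a map of the real line with derivative

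$$-\frac{1/a+m/b}{m/a+m/b}\in(-1,0).$$

All orbits of such a map tend to its fixed point. So $a_n$ tends to the root of $a^p=(m-1-ma)^2$ in $(0,1-1/m)$, and $b_n\to a^{p/2}<a$, whence $|z_n|\sim x_n$. For $p=3$ the root is $(3-\sqrt5)/2$. Theorem 2 is proved.

In Theorem 3 the nonnegative function $f_{xx}$ vanishes at 0, so $f_{xxx}(0)=f_{xxy}(0)=0$. Hence $f$ can be given the form (2), with $p=4$, plus a term $\beta xy^2$. If $\beta=0$, Theorem 1(c) applies. Let $\beta\ne0$. In (5) we must add $\beta y^2$ to $G$ and $2\beta y$ to $f_{xy}$, while (12) remains true. Consider the open conditions

$$0<x<\delta,\qquad |\mu|=x^\phi\ \text{ with }\ 1.8<\phi<1.9,\qquad |y|<\tfrac12|\mu|x, \tag{17}$$

and let $\delta\to0$.

On the first step $\xi\asymp x$, and (12) gives $x'^3\asymp\mu^2x$ and $\mu y'<0$. Also $\bar f_{xx}\sim x^2$ and $\bar f_{xy}=o(\mu)$, so $\mu\mu'\sim-x^2$. Thus

$$x'\asymp x^{(2\phi+1)/3},\qquad |y'|\asymp x^{\phi+1},\qquad |\mu'|\asymp x^{2-\phi}.$$

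On the second step $x'-\xi'=y'/\mu'\asymp x^{2\phi-1}=o(x')$. By (12), $0<x''<\xi'$ and $\xi'-x''\sim x''^3/\mu'^2=o(x')$. So $x''\sim x'$ and $|y''|\asymp x^{3\phi-1}=o(y')$. On this step $\bar f_{xy}\sim\beta y'=o(\mu')$, while

$$\bar f_{xx}/\mu'=O(x^{(7\phi-4)/3})=o(y')$$

because $\phi>1.8>7/4$. Hence (6) gives $\mu''\sim-\beta y'$, and

$$\phi''=\frac{3(\phi+1)}{2\phi+1}+o(1),\qquad \frac{|y''|}{|\mu''|x''}\asymp x^{(4\phi-7)/3}\to0.$$

The map $\phi\mapsto3(\phi+1)/(2\phi+1)$ contracts $[1.8,1.9]$ into $[1.81,1.83]$. So for small $\delta$ the conditions (17) recur every two steps, the sequence tends to 0, and $\phi$ tends to the fixed point $(1+\sqrt7)/2$. The two-step order is the limit of $(2\phi+1)/3$, which is $(2+\sqrt7)/3$. This completes the proof.

Superlinear convergence of DFP at a minimum with positive definite Hessian is due to Powell [6]; Liu, Li and Wen [7] have recently shown that even there the one-step Q-order can equal one. At isolated singular solutions, the rates we have found in the literature for unmodified quasi-Newton methods are linear. They include those of Decker and Kelley [8] for Broyden's method for equations, and of Jin, Ren, Ho and Mokhtari [9] for BFGS with unit steps on powers of a norm. Griewank [10] surveys the corresponding theory of Newton's method. Superlinear rates at such points have been obtained by designing methods for the purpose, as in the scheme of Kelley [11] and the tensor methods analyzed by Feng, Frank and Schnabel [12]. For rank deficiency one the "ideal" tensor method has two-step order $3/2$. Theorem 1 shows that in the plane DFP attains that order unaltered, and without second derivatives.

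The closest work in method is that of Lewis and Overton [13], who prove linear convergence of BFGS with exact line searches on the Euclidean norm in the plane, and that of Powell [14] on DFP in two variables. The planar reduction (1) is well known from such work, and the use of the slope identity in Lemma 3 is in the spirit of [14]. The argument with $q_0$ is a standard one for monotone maps [15], and the use of a stable manifold to discard a null set of starts follows Lee, Simchowitz, Jordan and Recht [16]. Our proofs depend on exact line searches and on there being two variables, and they do not cover a curved valley such as that of $x^4+(y-x^2)^2$. We do not know what happens when any of these restrictions is dropped.
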